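# A SHORT PROOF OF THE CORRECTED MARGINAL VALUE FORMULA FOR ILL-POSED CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The marginal value of a parametric program is the rate at which its optimal value changes along a path of parameters. We study it near a fixed $\theta^*$ for the program

$$(P,\theta)\qquad \operatorname*{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^k(x,\theta)\le 0,\quad k\in\mathscr P=\{1,\dots,m\}.$$

The functions $f^k:R^n\times R^p\to R$ are continuous, and convex in $x$. Throughout, the set of optimal solutions of $(P,\theta^*)$ is assumed to be nonempty and bounded.

Under Slater's condition and suitable differentiability in $\theta$, the marginal value is given by a classical minimax formula (Gol'shtein [6]; see also [3], [7]). The main theorem of Zlobec [11] extends it to programs without Slater's condition. In the notation of Section 2, it asserts that

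$$\lim_{\theta\to\theta^*}\frac{\tilde f(\theta)-\tilde f(\theta^*)}{\|\theta-\theta^*\|}=\min_{x\in X}\max_{u\in U}\big(\nabla_\theta L^*(x,u;\theta^*),\,l\big)\tag{1.1}$$

along every path with limiting direction $l$ in a region of stability $Z_2(\theta^*)$. This is Theorem 5.1 of [11]. Theorem 4.3 there is the version for a unique saddle point.

**As printed, both theorems are false, so they cannot be proved at that strength.** In Example 5.1 all their hypotheses hold and the optimal value is constant, yet (1.1) gives $-1$. The existence of a defect is known: Zlobec's addendum [12] restricts the formula to a smaller region, because Lagrange multipliers can be discontinuous on regions of stability. See also Semple and Zlobec [10], and Huang and Zlobec [8] for later extensions.

Under the hypotheses of either printed theorem we prove the following.

- On all of $Z_2(\theta^*)$, the right side of (1.1) is an asymptotic lower bound for the quotient, and a second minimax is an asymptotic upper bound. Both bounds can be attained.
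- Formula (1.1) holds under an additional local lower semicontinuity condition (L). It suffices, for instance, to replace $F(\theta^*)$ by $F^=(\theta^*)$ in the definition of $Z_2(\theta^*)$. Under Slater's condition (L) is automatic.

Saddle point proofs such as that of [11] first need the existence, boundedness and convergence of the solutions and multipliers of the perturbed programs. Primal estimates such as those of [5] and [2, Section 4.3] linearize in $x$, dualize the linearized program, and then restore feasibility. We follow the primal idea, but replace these three operations by one separation and one convex combination, which is feasible as it stands. No perturbed multipliers, derivatives in $x$, stability theorem or minimax theorem are used. The only outside result needed is the separation of a point from an open convex set in finite dimensions.

Two ingredients are standard. The separation argument is of the kind used by Fan, Glicksberg and Hoffman [4], and amounts to the formula for right hand side perturbations [9, Theorems 23.4 and 29.1]. The lower estimate is the usual Lagrangian one, which also appears in [11].

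Section 2 fixes the notation and hypotheses, and Section 3 contains the proof. Section 4 lists cases in which (1.1) holds. Section 5 gives the counterexample and shows that the bounds are sharp.

## 2. REGIONS OF STABILITY

Let $F(\theta)$ be the feasible set of $(P,\theta)$ and $\tilde f(\theta)$ its optimal value. As in [11], put

$$\mathscr P^=(\theta)=\{k\in\mathscr P: f^k(\cdot,\theta)=0\text{ on }F(\theta)\},\qquad F^=(\theta)=\{x: f^k(x,\theta)=0,\ k\in\mathscr P^=(\theta)\}.$$

At $\theta^*$ we abbreviate

$$E=\mathscr P^=(\theta^*),\quad I=\mathscr P\setminus E,\quad J=\{0\}\cup I,\quad F=F(\theta^*),\quad C=F^=(\theta^*),\quad g^k=f^k(\cdot,\theta^*).$$

The compact set of optimal solutions of $(P,\theta^*)$ is denoted by $X$. The region in question is

$$Z_2(\theta^*)=\{\theta: F^=(\theta)=C,\text{ and } f^k(x,\theta)\le0\ \ \forall x\in F,\ k\in E\setminus\mathscr P^=(\theta)\}.$$

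Subtracting a constant from $f^0$, we assume that $\tilde f(\theta^*)=0$. The restricted Lagrangian and its multiplier set are

$$L^*(x,u;\theta)=f^0(x,\theta)+\sum_{k\in I}u_kf^k(x,\theta),\qquad U=\{u\in R^I_+: L^*(x,u;\theta^*)\ge0\ \ \forall x\in C\}.$$

For $\bar x\in X$ and $u\ge0$ we have $L^*(\bar x,u;\theta^*)\le0$, with equality at $u=0$. Hence $U$ is exactly the set of saddle point multipliers, written $\tilde U^<(\theta^*)$ in [11].

Each constraint in $I$ is strict at some point of $F$. Averaging these points gives $\hat x\in F$ with $g^k(\hat x)<0$ for all $k\in I$. (If $I=\emptyset$, take any $\hat x\in F$.) The next fact is well known (cf. [1]).

**Lemma 2.1.** *$C=\{x:g^k(x)\le0,\ k\in E\}$. In particular, $C$ is convex.*

Proof. Let $g^k(x)\le0$ for all $k\in E$. For small $s>0$ the point $z=(1-s)\hat x+sx$ lies in $F$. Thus $0=g^k(z)\le sg^k(x)\le0$ for $k\in E$, so $x\in C$. The other inclusion is trivial. □

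A *path* is a sequence $\theta^i\to\theta^*$ with $t_i=\|\theta^i-\theta^*\|>0$ and $(\theta^i-\theta^*)/t_i\to l$. Put

$$q_i=\frac{\tilde f(\theta^i)-\tilde f(\theta^*)}{t_i},\qquad C_i=\{x:f^k(x,\theta^i)\le0,\ k\in E\}.$$

We will use only two properties of the path.

**(A)** $F\subset C_i$ and $F(\theta^i)\subset C$ for all $i$.

**(D)** For each $k\in J$ there is a continuous function $a_k:X\to R$ such that
$$\frac{f^k(x^i,\theta^i)-g^k(x^i)}{t_i}\to a_k(\bar x)\quad\text{whenever } x^i\to\bar x\in X.$$

Property (D) passes to subsequences, since the missing terms can be taken equal to $\bar x$.

The hypotheses of Theorems 4.3 and 5.1 of [11] are, respectively, the following.

**(H1)** $X\times U$ is a single point $(\bar x,\bar u)$. For $k\in J$, the function $f^k(x,\cdot)$ is convex and differentiable on the part of $Z_2(\theta^*)$ near $\theta^*$, so that the gradient inequality holds there, and $\nabla_\theta f^k$ is continuous at $(\bar x,\theta^*)$.

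**(H2)** Every $f^k(x,\cdot)$ is differentiable at $\theta^*$, with a remainder that is $o(\|\theta-\theta^*\|)$ uniformly for $x$ in a neighbourhood of $X$.

**Lemma 2.2.** *Every path in $Z_2(\theta^*)$ satisfies* (A). *Under* (H1) *or* (H2) *it also satisfies* (D), *with $a_k(x)=(\nabla_\theta f^k(x,\theta^*),l)$.*

Proof. First, $F(\theta^i)\subset F^=(\theta^i)=C$. Now let $x\in F$ and $k\in E$. If $k\in\mathscr P^=(\theta^i)$, then $f^k(x,\theta^i)=0$, because $x\in C=F^=(\theta^i)$. Otherwise $f^k(x,\theta^i)\le0$ by the definition of $Z_2(\theta^*)$. This proves (A).

Let $l^i=(\theta^i-\theta^*)/t_i$. Under (H1), the quotient in (D) lies between $(\nabla_\theta f^k(x^i,\theta^*),l^i)$ and $(\nabla_\theta f^k(x^i,\theta^i),l^i)$, and both tend to $a_k(\bar x)$. Under (H2), it equals $(\nabla_\theta f^k(x^i,\theta^*),l^i)+o(1)$. Moreover, $\nabla_\theta f^k(\cdot,\theta^*)$ is continuous near $X$, since its components are uniform limits of continuous difference quotients. □

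## 3. MARGINAL VALUE

We begin with a lemma about the unperturbed program alone.

**Lemma 3.1.** *The set $U$ is nonempty and compact. If $b\in R^J$ and*

$$c>b_0+\max_{u\in U}\sum_{k\in I}u_kb_k,\tag{3.1}$$

*then there are $s>0$ and $y\in C$ such that*

$$b_0+sg^0(y)<c,\qquad b_k+sg^k(y)<0\quad(k\in I).\tag{3.2}$$

*The point $y$ can be taken arbitrarily close to any given $\bar x\in X$.*

Proof. Consider

$$K=\{z\in R^J:\ \exists\, s>0,\ y\in C\text{ such that } z_k>sg^k(y)\ \ \forall k\in J\}.$$

This is an open cone, and adding a nonnegative vector does not lead out of it. It is convex because $C$ and the $g^k$ are convex.

Let $w\notin K$. Separation gives $\lambda\ne0$ with $(\lambda,w)\le0\le(\lambda,z)$ for all $z\in K$. It follows that $\lambda\ge0$ and $\sum_{k\in J}\lambda_kg^k\ge0$ on $C$. Evaluation at $\hat x$ shows that $\lambda_0>0$. Dividing by $\lambda_0$, we obtain

$$w\notin K\ \Longrightarrow\ w_0+\sum_{k\in I}u_kw_k\le0\ \text{ for some } u\in U.\tag{3.3}$$

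Now $0\notin K$, since no feasible point has $g^0<0$. Hence $U\ne\emptyset$. The set $U$ is closed, and it is bounded because $\sum_{k\in I} u_k|g^k(\hat x)|\le g^0(\hat x)$ for $u\in U$.

By (3.1) and (3.3), the vector with $w_0=c-b_0$ and $w_k=-b_k$, $k\in I$, belongs to $K$. This is (3.2). Finally, $g^k(\bar x)\le0$ for all $k\in J$. So by convexity (3.2) remains true when $(s,y)$ is replaced by $(s/\delta,\ (1-\delta)\bar x+\delta y)$ with $0<\delta<1$. □

For $x\in X$ and $u\in U$ define

$$\Phi(x,u)=a_0(x)+\sum_{k\in I}u_ka_k(x),\qquad \Phi^+(x,u)=a_0(x)+\sum_{k\in I}u_k\max\{a_k(x),0\},$$

and put

$$\mu=\min_{x\in X}\max_{u\in U}\Phi(x,u),\qquad \mu^+=\min_{x\in X}\max_{u\in U}\Phi^+(x,u).$$

The extrema exist by continuity and compactness. In the situation of Lemma 2.2, $\mu$ is the right side of (1.1). The additional condition for (1.1) is this:

**(L)** There is a neighbourhood $N$ of $X$ such that every $y\in C\cap N$ is the limit of a sequence $y^i\in C_i$.

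**Theorem 3.2.** *Let $X$ be nonempty and bounded, and let the path satisfy* (A) *and* (D). *Then:*

(i) *For large $i$ the program $(P,\theta^i)$ has optimal solutions. Every sequence of them is bounded and has all its limit points in $X$.*

(ii) $\mu\le\liminf q_i\le\limsup q_i\le\mu^+$.

(iii) *If* (L) *also holds, then $\lim q_i=\mu$.*

Proof. *Upper estimates.* For (ii), let $\bar x\in X$ attain $\mu^+$, take any $c>\mu^+$, and put $b_0=a_0(\bar x)$ and $b_k=\max\{a_k(\bar x),0\}$ for $k\in I$. For (iii), let $\bar x$ attain $\mu$, take any $c>\mu$, and put $b_k=a_k(\bar x)$ for $k\in J$. In both cases Lemma 3.1 provides $s$ and $y$ satisfying (3.2).

There are points $y^i\in C_i$ with $y^i\to y$. In case (ii), $b_k\ge0$ forces $g^k(y)<0$ for $k\in I$, so $y\in F\subset C_i$ and we take $y^i=y$. In case (iii), we choose $y\in N$ and use (L). Set

$$x^i=(1-st_i)\,\bar x+st_i\,y^i .$$

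For large $i$ this is a convex combination of two points of $C_i$, so $x^i\in C_i$. For $k\in J$, property (D) and $g^k(\bar x)\le0$ give $f^k(\bar x,\theta^i)\le t_i(b_k+o(1))$. Therefore

$$f^k(x^i,\theta^i)\le(1-st_i)f^k(\bar x,\theta^i)+st_if^k(y^i,\theta^i)\le t_i\big(b_k+sg^k(y)+o(1)\big).$$

By (3.2), for large $i$ the point $x^i$ is feasible for $(P,\theta^i)$ and $f^0(x^i,\theta^i)<ct_i$. Hence $\limsup q_i\le c$. Since $c$ was arbitrary, both upper estimates follow.

*Optimal solutions.* Keep one $c>\mu^+$ and the corresponding sequence $x^i\to\bar x$. For large $i$, the closed convex set

$$S_i=\{x\in F(\theta^i):f^0(x,\theta^i)\le ct_i\}$$

contains $x^i$. By continuity, every limit of points taken from a subsequence of the $S_i$ lies in $F$ and has $g^0\le0$, so it lies in $X$.

Let $B$ be an open ball containing $X$. Its boundary is compact and disjoint from $X$, so $S_i$ misses that boundary for large $i$. Since $S_i$ is convex and contains $x^i\in B$, it lies in $B$. Thus $f^0(\cdot,\theta^i)$ attains its minimum on $S_i$. The minimizers are exactly the optimal solutions of $(P,\theta^i)$, and (i) follows.

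*Lower estimate.* Pass to a subsequence along which $q_i$ tends to its lower limit and optimal solutions $\tilde x^i$ tend to some $x^*\in X$. Let $u\in U$. By (A), $\tilde x^i\in C$, so $L^*(\tilde x^i,u;\theta^*)\ge0$. By feasibility, $\tilde f(\theta^i)\ge L^*(\tilde x^i,u;\theta^i)$. Hence, by (D),

$$q_i\ge\frac{L^*(\tilde x^i,u;\theta^i)-L^*(\tilde x^i,u;\theta^*)}{t_i}\longrightarrow\Phi(x^*,u).$$

So $\liminf q_i\ge\max_{u\in U}\Phi(x^*,u)\ge\mu$. □

## 4. CASES IN WHICH THE FORMULA HOLDS

We now return to the setting of [11]. Under (H1) the minimax in (1.1) reduces to the single number $(\nabla_\theta L^*(\bar x,\bar u;\theta^*),l)$, so both theorems are treated at once.

**Corollary 4.1.** *Let $X$ be nonempty and bounded, assume* (H1) *or* (H2), *and consider a path in $Z_2(\theta^*)$. Then $\mu\le\liminf q_i\le\limsup q_i\le\mu^+$. Formula* (1.1) *holds in each of the following cases:*

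(a) *$f^k(x,\theta^i)\le0$ for all $i$, all $x\in F^=(\theta^*)$ and all $k\in E\setminus\mathscr P^=(\theta^i)$. This includes the case $\mathscr P^=(\theta^i)=\mathscr P^=(\theta^*)$.*

(b) *The mapping $\theta\mapsto\{x:f^k(x,\theta)\le0,\ k\in E\}$ is lower semicontinuous at $\theta^*$ along the path.*

(c) *$a_k\ge0$ on $X$ for all $k\in I$. This includes the case in which the constraints in $I$ do not depend on $\theta$.*

(d) (H2) *holds, and $(\nabla_\theta f^k(x,\theta^*),l)<0$ on $X$ for every $k\in E$ that lies outside $\mathscr P^=(\theta^i)$ for infinitely many $i$.*

Proof. Theorem 3.2 applies by Lemma 2.2. For $k\in\mathscr P^=(\theta^i)$, the function $f^k(\cdot,\theta^i)$ vanishes on $F^=(\theta^i)=C$. So (a) gives $C\subset C_i$, and hence (L). Case (b) is (L) with $N=R^n$, by Lemma 2.1. In case (c), $\mu=\mu^+$.

In case (d), the strict inequalities persist on a neighbourhood $N$ of $X$, by continuity of the gradients. Let $y\in C\cap N$. For the indices named in (d), $g^k(y)=0$, and so $f^k(y,\theta^i)<0$ for large $i$. For the other $k\in E$, $f^k(y,\theta^i)=0$ for large $i$. Thus $y\in C_i$ for large $i$, and (L) holds. □

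As far as we recall, (a) describes the region of the addendum [12], and the mapping in (b) is the one denoted by $F^=_*$ in Zlobec's later work [13]. We have not checked these two attributions against the full texts, and we claim no priority for those cases. Under Slater's condition, $E=\emptyset$ and $C=C_i=R^n$. Then (A) and (L) hold for every path, and Theorem 3.2 gives the classical formula.

The theorem also identifies what the right side of (1.1) measures in general. Let $\hat f(\theta)$ be the optimal value of the program obtained from $(P,\theta)$ by freezing the constraints in $E$ at $\theta^*$, that is, by replacing them with $x\in C$.

**Corollary 4.2.** *Let $X$ be nonempty and bounded, and assume* (D). *Then $\hat f(\theta^i)=\tilde f(\theta^*)+\mu t_i+o(t_i)$. Consequently, $q_i\to\mu$ if and only if $\tilde f(\theta^i)-\hat f(\theta^i)=o(t_i)$.*

Proof. The frozen program has the same $X$, $U$ and $a_k$. For it $C_i=C$, by Lemma 2.1, so (A) and (L) hold. Apply Theorem 3.2 (iii). □

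## 5. THE FORMULA CAN FAIL ON $Z_2$

**Example 5.1.** Let $n=p=1$, $\theta^*=0$ and $0\le\gamma\le1$. Consider

$$\begin{aligned}\operatorname{Min}\ &f^0=-x\\ \text{s.t.}\ \ &f^1=x-\theta\le0,\\ &f^2=-x-1\le0,\\ &f^3=\theta x-\gamma\theta^2\le0.\end{aligned}$$

At $\theta^*$ we have $F=[-1,0]$, $E=\{3\}$, $C=R$ and $X=\{0\}$. The function $-x+u_1x-u_2(x+1)$, with $u\ge0$, is nonnegative on $R$ only for $u=(1,0)$. So the saddle point is unique. The functions $f^0,f^1,f^2$ are affine in $\theta$, and the remainder of $f^3$ is $-\gamma\theta^2$. Hence both (H1) and (H2) hold.

For $\theta>0$ we have $F(\theta)=[-1,\gamma\theta]$, $\mathscr P^=(\theta)=\emptyset$ and $F^=(\theta)=R$. Also $f^3(x,\theta)\le0$ for $x\in F$. Thus every $\theta>0$ belongs to $Z_2(0)$. Along $\theta\to0^+$,

$$\mu=-1,\qquad\mu^+=0,\qquad\frac{\tilde f(\theta)-\tilde f(0)}{\theta}=-\gamma .$$

So (1.1) fails whenever $\gamma<1$. For $\gamma=0$ the optimal value is constant on $\theta\ge0$. The multiplier of $f^1$ is then $0$ for $\theta>0$ and $1$ for $\theta=0$. This contradicts Theorem 2.2 (iv) of [11], the continuity statement on which the printed proofs depend.

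As $\gamma$ varies, the marginal value takes every value in $[\mu,\mu^+]$. Yet the functions $f^k(\cdot,0)$ and $\nabla_\theta f^k(\cdot,0)$ do not depend on $\gamma$. Therefore no formula in these data alone can give the marginal value on all of $Z_2(\theta^*)$.

The limit need not even exist. Replace $\gamma$ by $\sin^2(1/\theta)$, keeping $f^3(x,0)=0$. All the hypotheses remain true, and the quotient oscillates between $\mu$ and $\mu^+$.

## References

[1] *R. Abrams, L. Kerzner:* A simplified test for optimality. Journal of Optimization Theory and Applications 25 (1978), 161–170.

[2] *J. F. Bonnans, A. Shapiro:* Perturbation Analysis of Optimization Problems. Springer, New York, 2000.

[3] *I. I. Eremin, N. N. Astafiev:* Introduction to the Theory of Linear and Convex Programming. Nauka, Moscow, 1976. (In Russian.)

[4] *K. Fan, I. Glicksberg, A. J. Hoffman:* Systems of inequalities involving convex functions. Proceedings of the American Mathematical Society 8 (1957), 617–622.

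[5] *J. Gauvin, J. W. Tolle:* Differential stability in nonlinear programming. SIAM Journal on Control and Optimization 15 (1977), 294–311.

[6] *E. G. Gol'shtein:* Theory of Convex Programming. Translations of Mathematical Monographs 36, American Mathematical Society, Providence, 1972.

[7] *W. W. Hogan:* Directional derivatives for extremal-value functions with applications to the completely convex case. Operations Research 21 (1973), 188–209.

[8] *S. Huang, S. Zlobec:* New regions of stability in input optimization. Aplikace matematiky 33 (1988), 470–486.

[9] *R. T. Rockafellar:* Convex Analysis. Princeton University Press, 1970.

[10] *J. Semple, S. Zlobec:* On the continuity of a Lagrangian multiplier function in input optimization. Mathematical Programming 34 (1986), 362–369.

[11] *S. Zlobec:* Regions of stability for ill-posed convex programs. Aplikace matematiky 27 (1982), 176–191.

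[12] *S. Zlobec:* Regions of stability for ill-posed convex programs: An addendum. Aplikace matematiky 31 (1986), 109–117.

[13] *S. Zlobec:* Stable Parametric Programming. Kluwer, Dordrecht, 2001.

## Summary

The marginal value formula stated by Zlobec in 1982 is false on the full region $Z_2$, and he later restricted it. Under his original boundedness and differentiability hypotheses, we prove sharp lower and upper bounds along every path in $Z_2$. We prove the formula itself under an additional local lower semicontinuity condition on the constraints that vanish on the unperturbed feasible set. The proof uses one separation, one convex combination and a compactness argument, and involves no multipliers of the perturbed programs.
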